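\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{^{\mathsf T}}

\title{\Large\textbf{The Spectrum of an Image and the Risk of\\ Regularized Matrix Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression methods that penalize the singular values of a coefficient image rest on the premise that images are close to low rank. We determine how close. For every image of bounded variation, $k$ times the $k$th singular value converges. The limit is the nuclear norm of a continuous matrix formed from the edges of the image, and it vanishes exactly when almost all edges are parallel to the axes. It is not a local functional of the edges, and it is discontinuous even among ellipses. This one constant $\kappa$ determines the risk of spectral regularization. With $n$ Gaussian covariates of size $p\times p$, fixed noise level and $p\ll n\ll p^2$, the mean squared error of the nuclear norm estimate is asymptotic to $16\kappa^2p/n$ on a whole interval of tuning parameters, and is larger beyond it. No spectral penalty, convex or not and however tuned, improves on this by more than an absolute factor. For orthonormal designs we obtain the exact risk of every concave spectral penalty whose threshold exceeds the noise level.
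\end{abstract}

\section{Introduction}

In an imaging study the covariate of each subject is a picture $X$. The object of interest is a second picture, the coefficient matrix $B$ in the model $Y=\langle B,X\rangle+\sigma\epsilon$. \citet{ZhouLi} proposed to estimate $B$ by penalizing its singular values, on the grounds that such signals have low rank or nearly so. They tested the idea on six shapes. A square, a cross and a T have rank at most two. A triangle, a disk and a butterfly have high rank, and were taken to be well approximated by low rank matrices. Risk bounds for such estimates treat the decay of the singular values as given. They do not say how fast the singular values of an actual image decay, or which features of the image decide this.

The simplest case suggests an answer. The indicator of the triangle $\{0<t<s<1\}$ is the kernel of the Volterra operator, whose singular values are $1/\{\pi(k-\frac12)\}$. More generally, a single smooth monotone edge gives $k\sigma_k\to\pi^{-1}\int\sqrt{|ds\,dt|}$, the integral being taken along the edge. One might expect the contributions of several edges to add. They do not, because two edge points interact whenever they share a row or a column, and chains of such points can be infinite. For a disk the limit turns out to be one half of the sum over its four quarter arcs. Along a sequence of ellipses converging to the disk, the fraction tends to $2/\pi$.

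This article makes three contributions. First, we prove that $k\sigma_k$ converges for every image of bounded variation, and we identify the limit. The class contains all shapes of finite perimeter and all piecewise smooth images with edges of finite length. Second, we derive the exact asymptotic risk of nuclear norm regression for every bounded image in this class, as a function of the tuning parameter, when $n$ is much smaller than the number of pixels. For orthonormal designs we do the same for concave penalties. Third, we show that an oblique edge forces an error of order $p/n$ on every method that is equivariant under rotations of the rows and columns. Known wavelet methods have error $1/n$ up to logarithms. For an image with an oblique edge, relying on low rank alone therefore costs a factor of nearly $p$.

Two lines of earlier work are closest to ours. The first concerns singular values of kernels; see \citet{BS} for the classical theory and \citet{UT} for smooth latent variable models. The order $\sigma_k=O(1/k)$ under bounded variation follows from the Haar approximation theorem of \citet{CDPX}, since Haar functions have rank one. The formula for one edge is, after a change of variable, the known law for weighted Volterra operators \citep{NS}. Related spectral asymptotics for Fourier integral operators were studied by \citet{Laptev}. We know of no earlier limit theorem for kernels of bounded variation, or for general planar shapes. The second line concerns risk. \citet{NW}, \citet{RT} and \citet{CP} bound the error for nearly low rank matrices up to constants. Exact limits are known for denoising at fixed rank \citep{GD14,GD17}, and for matrix sensing with $n$ proportional to $p^2$ \citep{XMZK}. Our risk calculations use the scalar loss of Gavish and Donoho, the resolvent method for spiked matrices \citep{BN,Huang}, and the Gaussian comparison theorem of \citet{TOH}.

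Section~\ref{sec:spec} states the limit law and Section~\ref{sec:risk} the results on risk. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the Appendix.

\section{The Spectrum of an Image}\label{sec:spec}

An \emph{image} is a real function $f(s,t)$ of bounded variation on $\Omega=(0,1)^2$, meaning that $f$ is integrable and its gradient $Df$ is a finite measure. We call $s$ the row and $t$ the column. Such an $f$ is square integrable. We write $\sigma_1(f)\ge\sigma_2(f)\ge\cdots$ for the singular values of the integral operator on $L^2(0,1)$ with kernel $f$. Matrix norms are denoted by $\|\cdot\|$ (operator), $\|\cdot\|_\F$ (Frobenius) and $\|\cdot\|_*$ (nuclear), and $\Hone$ is length.

We use the following structure theory \citep[Theorem 3.78 and Proposition 3.92]{AFP}. The jump set $J_f$ is covered, up to zero length, by countably many $C^1$ curves. It has a unit normal $\nu=(\nu_1,\nu_2)$, and $f$ has one-sided limits $f^\pm$ in the directions $\pm\nu$. On any set of $\sigma$-finite length, $Df$ coincides with its jump part $(f^+-f^-)\nu\,\Hone|_{J_f}$.

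Call a point of $J_f$ \emph{oblique} if $\nu_1\nu_2\neq0$. At such a point orient $\nu$ so that $\nu_2>0$, and put $a_f=f^+-f^-$. Put $a_f=0$ elsewhere. The \emph{edge measure} of $f$ is the finite signed measure
\[
de_f=a_f\,|\nu_1\nu_2|^{1/2}\,d\Hone=a_f\sqrt{|ds\,dt|}.
\]
It is linear in $f$, because the tangents of two curves agree almost everywhere on their intersection. Let $\mathcal W$ be the set of Borel functions $W$ on $\Omega$ all of whose finite submatrices $[W(s_i,t_j)]$, with distinct rows and distinct columns, have operator norm at most one. The \emph{edge constant} of $f$ is
\begin{equation}\label{eq:kappa}
\kappa(f)=\frac1\pi\,\sup_{W\in\mathcal W}\int W\,de_f .
\end{equation}
The nuclear norm is dual to the operator norm, so $\pi\kappa(f)$ is the nuclear norm of the edge measure viewed as a matrix.

\begin{theorem}\label{thm:weyl}
For every image $f$,
\[
\lim_{k\to\infty}k\,\sigma_k(f)=\kappa(f).
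\]
The limit is zero if and only if the oblique part of $J_f$ has length zero.
\end{theorem}

Thus smooth shading, the Cantor part of the gradient, and edges parallel to the axes have no effect on the limit. Since $|W|\le1$ on $\mathcal W$, we always have $\kappa(f)\le|e_f|(\Omega)/\pi$. If each row and each column contains at most $d$ oblique points, then $W=\operatorname{sign}(a_f)/d$ belongs to $\mathcal W$, and
\begin{equation}\label{eq:bounds}
\frac{|e_f|(\Omega)}{\pi d}\le\kappa(f)\le\frac{|e_f|(\Omega)}{\pi}.
\end{equation}
For convex shapes one may take $d=2$.

The supremum can often be evaluated. Suppose that almost all oblique points have the form $(s_i(w),t_j(w))$, where $w$ runs over an interval and $i,j$ over finite sets. Suppose also that the $s_i$ are strictly monotone $C^1$ functions with disjoint ranges, and likewise the $t_j$. Then $W$ can be chosen separately for each $w$, which gives
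\begin{equation}\label{eq:finite}
\kappa(f)=\frac1\pi\int\Bigl\|\Bigl[a_f(s_i(w),t_j(w))\,|s_i'(w)\,t_j'(w)|^{1/2}\Bigr]_{ij}\Bigr\|_*\,dw .
\end{equation}
In general, moving from edge to edge along rows and columns produces infinite orbits. On a convex curve this motion is the chess billiard, which goes back to \citet{John}. Definition \eqref{eq:kappa} requires no knowledge of these dynamics.

For regression we discretize. Let $B=B_p(f)$ be the $p\times p$ matrix of averages of $f$ over the pixels, and let $\MSE(\widehat B)=\|\widehat B-B\|_\F^2/p^2$.

\begin{corollary}\label{cor:pixel}
Let $f$ be a bounded image and $\kappa=\kappa(f)$. Then $k\sigma_k(B)/p$ is bounded uniformly in $k$ and $p$. If $k\to\infty$ and $k/p\to0$, then
\[
\frac{k\,\sigma_k(B)}{p}\to\kappa,\qquad
k\min_{\operatorname{rank}(A)\le k}\MSE(A)\to\kappa^2,\qquad
\frac{\|B\|_*}{p\log p}\to\kappa .
\]
\end{corollary}

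The last limit shows that, at high resolution, the nuclear norm of an image measures its edges, as the penalty of the fused lasso does.

\section{Risk of Spectral Regularization}\label{sec:risk}

Fix a bounded image $f$, write $\kappa=\kappa(f)$ and $B=B_p(f)$, and let $p\to\infty$. We observe
\[
y_i=\langle X_i,B\rangle+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
with independent standard normal errors. The noise level $\sigma>0$ may depend on $p$. In the \emph{Gaussian design}, used in the simulations of \citet{ZhouLi}, all entries of the $X_i$ are independent standard normal and independent of the errors.

For $\alpha\ge2$ let $u\in(0,1]$ solve $u+1/u=\alpha$. Given $\rho\ge0$, put
\[
\tau(\alpha)=\alpha\kappa+(\alpha^2\kappa^2+\rho^2)^{1/2},\qquad
\Lambda(\alpha)=\alpha\{\tau(\alpha)-\kappa(u-u^3/3)\}.
\]
When $\kappa>0$, the function $\Lambda$ is continuous and increases strictly to infinity.

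\begin{theorem}\label{thm:lasso}
Consider the Gaussian design with $n/p\to\infty$, $n/p^2\to0$ and $\sigma^2n/p^3\to\rho^2<\infty$. Fix $\lambda>0$, and let $\widehat B$ be any minimizer of
\[
\frac12\sum_{i=1}^n(y_i-\langle X_i,A\rangle)^2+\lambda p^2\|A\|_* .
\]
If $\kappa>0$, then in probability
\[
\frac np\,\MSE(\widehat B)\to2\alpha\kappa\,\tau(\alpha),\qquad
\alpha=\begin{cases}2,&\lambda\le\Lambda(2),\\ \Lambda^{-1}(\lambda),&\lambda>\Lambda(2).\end{cases}
\]
If $\kappa=0$, the limit is zero.
\end{theorem}

For a fixed noise level we have $\rho=0$, and the limit is $4\alpha^2\kappa^2$. In particular,
\begin{equation}\label{eq:16}
\MSE(\widehat B)\sim16\,\kappa^2\,\frac pn\qquad\text{for every }0<\lambda\le\frac{20}{3}\kappa .
\end{equation}
This formula has two notable features. The noise level does not appear, because the part of the image that cannot be resolved acts as a much larger noise. Also, the risk is flat on an interval of $\lambda$ that does not depend on $n$, so on this scale only too much regularization does harm.

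The order $p/n$ is not a defect of the nuclear norm. Call an estimate, possibly randomized, \emph{equivariant} if for all orthogonal $U,V$, replacing each $X_i$ by $UX_iV\trans$ changes its conditional law to that of $U\widehat BV\trans$. Least squares with any spectral penalty or rank constraint is equivariant, provided ties are broken symmetrically. It remains so when tuned by cross validation, or by any criterion that depends on residuals and singular values.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, in the Gaussian design with $n/p\to\infty$, $n/p^2\to0$ and any noise level, every sequence of equivariant estimates satisfies
\[
\Pr\{\MSE(\widehat B)\ge c_0\kappa^2p/n\}\to1 .
\]
\end{theorem}

For comparison, let $p$ be a power of two and let $\sigma$ be fixed. The Haar coefficients of $B/p$ have $\ell_1$ norm $O(\log p)$ \citep{CDPX}. The stable recovery theorem of \citet{CRT} then gives $\MSE=O_P(n^{-1}\log^3p)$ for $\ell_1$ minimization in that basis. \citet{NeW} give related bounds for total variation. Hence, once an image has oblique edges of positive length, every spectral method is worse by a factor of order at least $p/\log^3p$.

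We next compare penalties under an orthonormal design, where the least squares estimate is $B$ plus independent $N(0,\sigma^2)$ entries. Let $P$ be nondecreasing and concave on $[0,\infty)$ with $P(0)=0$. This covers the lasso, power penalties with exponent below one, and the log, SCAD, MC+ and rank penalties. Let $b_P(w)$ minimize $(b-w)^2/2+P(b)$ over $b\ge0$. It is nondecreasing in $w$, unique except at countably many $w$, and zero below the threshold $w_P=\inf_{b>0}\{b/2+P(b)/b\}$. In units of $\sigma\sqrt p$, the largest singular value of the noise tends to $2$.

\begin{theorem}\label{thm:orth}
Consider an orthonormal design with $p^{-1/2}\ll\sigma\ll p^{1/2}$, and suppose $w_P>2$. Let $\widehat B$ be any minimizer of
\[
\frac12\sum_{i=1}^n(y_i-\langle X_i,A\rangle)^2+\sigma^2p\sum_kP\Bigl(\frac{\sigma_k(A)}{\sigma\sqrt p}\Bigr).
\]
Then $(\sqrt p/\sigma)\,\MSE(\widehat B)\to\kappa\,I(P)$ in probability, where
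\[
I(P)=\frac83+\int_1^\infty\bigl\{b_P(x+1/x)-(x-1/x)\bigr\}^2\,\frac{dx}{x^2}.
\]
\end{theorem}

The limit is a product of a constant of the image and a constant of the penalty. The ranking of penalties is therefore the same for all images with $\kappa>0$.

\section{Examples}\label{sec:ex}

\noindent\textbf{Example 1: Polygons.} The square, the cross and the T have $\kappa=0$, but this depends on their alignment with the axes. A square of side $l$ turned through an angle $\vartheta\in(0,\pi/2)$ has $|e_f|(\Omega)=4l(\sin\vartheta\cos\vartheta)^{1/2}$, and \eqref{eq:bounds} applies with $d=2$. Next take a triangle of height $h$ whose base, of length $b$, is parallel to an axis and lies under the apex. The matrix in \eqref{eq:finite} has one row and two columns, and $\kappa=\sqrt{bh}/\pi$.

\medskip
\noindent\textbf{Example 2: The disk and nearby ellipses.} For a disk of radius $R$, the matrix in \eqref{eq:finite} is $R(\sin w\cos w)^{1/2}$ times a $2\times2$ sign matrix of rank one. Hence
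\[
\kappa=\frac{|e_f|(\Omega)}{2\pi}=\frac{2R}{\pi}\int_0^{\pi/2}(\sin w\cos w)^{1/2}\,dw=\frac{2\,\Gamma(3/4)^2}{\pi^{3/2}}\,R\approx0.539R .
\]
Now take the ellipse $(R\cos w,R\cos(w+\vartheta))$ about the same centre. Let $\vartheta/\pi$ be rational, different from $1/2$, and tending to $1/2$. The nonzero entries in \eqref{eq:finite} form a cycle whose length tends to infinity. Their absolute values are $R|\sin(w+j\vartheta)\sin(w+(j+1)\vartheta)|^{1/2}$, so consecutive values differ by $o(1)$ uniformly. Deleting every $N$th entry changes the nuclear norm by $O(1/N)$ per entry, and leaves bidiagonal blocks with entries of nearly constant size. A bidiagonal matrix with $N$ entries $\pm1$ has nuclear norm $2N/\pi+O(1)$. Therefore $\kappa$ tends to $4/\pi$ times its value for the disk. An arbitrarily small deformation thus raises the limiting risk by 62\%. Table~\ref{tab:shapes} collects these cases.

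\begin{table}[t]
\centering
\caption{Limit of $(n/p)\,\|\widehat B-B\|_\F^2/\|B\|_\F^2$ for the nuclear norm estimate, at fixed noise level and optimal $\lambda$. The values do not depend on the size of the shape.}\label{tab:shapes}
\vspace{0.1in}
\begin{tabular}{ll}
\toprule
Shape & Limit\\ \midrule
Square, cross or T aligned with the axes & $0$\\
Square turned through $\vartheta$ & between $32\pi^{-2}\sin2\vartheta$ and $128\pi^{-2}\sin2\vartheta$\\
Triangle of Example 1 & $32/\pi^2\approx3.24$\\
Disk & $64\,\Gamma(3/4)^4/\pi^4\approx1.48$\\
Ellipses of Example 2, in the limit & $1024\,\Gamma(3/4)^4/\pi^6\approx2.40$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Example 3: Penalties.} The nuclear norm, $P(b)=\alpha b$ with $\alpha>2$, has $I=2\alpha>4$. The rank penalty with threshold $x+1/x$ has $I=x+2/x+1/x^3$, whose minimum is $16/(3\sqrt3)\approx3.08$. For the power penalty $P(b)=1.7\sqrt b$, numerical integration gives $I\approx2.8$. The infimum $8/3$ is approached by $P'(b)=(1+\delta)\{(b^2+4)^{1/2}-b\}$ as $\delta\downarrow0$, which yields the shrinker of \citet{GD17}. \citet{ZhouLi} found the nuclear norm better than the power penalty on high rank shapes, with $p=64$, $n=500$ and tuning by BIC. In the setting of Theorem~\ref{thm:orth} the order is reversed for every image with $\kappa>0$.

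\section{Discussion}\label{sec:disc}

An image of bounded variation with oblique edges is approximately of low rank in a precise but weak sense: its squared error at rank $k$ is asymptotic to $\kappa^2/k$. This is enough for consistency as soon as $n\gg p$, which supports the use of spectral regularization with far fewer observations than pixels. The same law limits what any method based on the spectrum alone can achieve.

Our results are asymptotic, and Example 2 shows that the convergence in Theorem~\ref{thm:weyl} cannot be uniform over smooth shapes. Theorem~\ref{thm:lower} gives the order of the best equivariant risk but not its constant. Comparing \eqref{eq:16} with Theorem~\ref{thm:orth} suggests that the best constant is $(8/3)^2$ in place of $4^2$. We have not proved this. Other response distributions, correlated covariates and three-dimensional images also remain to be treated.

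\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Only oblique edges matter}

\begin{lemma}\label{lem:edge}
Every image satisfies $\limsup_k k\sigma_k(f)\le7|e_f|(\Omega)$.
\end{lemma}

\begin{proof}
Let $\mu_1=|D_sf|$ and $\mu_2=|D_tf|$. For an open rectangle $Q$, let $f_Q$ be the restriction of $f$ to $Q$, centred first in $s$ and then in $t$. It has mean zero on almost every row and column of $Q$. So $|f_Q(s,t)|$ is at most the variation $v_1(t)$ of $f_Q(\cdot,t)$, and at most the variation $v_2(s)$ of $f_Q(s,\cdot)$. Since $\int v_j\le2\mu_j(Q)$, multiplying the two bounds gives
\begin{equation}\label{eq:cell}
\int_Qf_Q^2\le4\mu_1(Q)\mu_2(Q).
\end{equation}

Fix an open square $S\subset\Omega$ and an integer $N$. Divide both sides of $S$ into $N$ equal intervals. Divide the $t$ side further at the $N$-quantiles of the $t$-marginal of $\mu_2|_S$. Each open cell $Q$ then has sides at most $1/N$, and $\mu_2(Q)\le\mu_2(S)/N$. The kernel $f1_S-\sum_Qf_Q$ has rank at most the total number of intervals, which is at most $3N$. Let $Q_N(z)$ be the cell containing $z$, taken to be empty if $z$ lies on a cut. By \eqref{eq:cell},
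\[
N\sum_{k>3N}\sigma_k^2(f1_S)\le4\int_SN\mu_2(Q_N(z))\,d\mu_1(z).
\]
The integrand is at most $\mu_2(S)$. It tends to zero outside the set
\[
E=\Bigl\{z:\ \limsup_{r\downarrow0}r^{-1}\mu_2(\{z':|z'-z|<r\})>0\Bigr\}.
\]
Hence the upper limit of the left side is at most $4\mu_1(S\cap E)\mu_2(S)$.

Apply this to the dyadic squares $S_j$ of a fixed generation, with $\lceil Nw_j\rceil$ in place of $N$, where $w_j=\{\mu_1(S_j\cap E)\mu_2(S_j)\}^{1/2}+\delta$. Put $w=\sum_jw_j$. Adding the approximations gives a kernel of rank at most $3Nw+O(1)$. The squares are disjoint, so its squared distance from $f$ is at most $\{4w+o(1)\}/N$. Thus
\[
k\sigma_{2k}^2(f)\le\sum_{j>k}\sigma_j^2(f)\le\{12w^2+o(1)\}/k,
\]
and $\limsup k\sigma_k(f)\le7w$.

Let $\delta\downarrow0$ and then refine the generation. Write $\nu=dDf/d|Df|$. By martingale convergence with respect to $|Df|$, the upper limit of $w$ is at most $\int_E|\nu_1\nu_2|^{1/2}\,d|Df|$. The set where a finite measure has positive upper one-dimensional density has $\sigma$-finite length \citep[Theorem 2.56]{AFP}. So only the jump part of $Df$ charges $E$, and the integral is at most $|e_f|(\Omega)$.
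\end{proof}

\subsection{Proof of Theorem \ref{thm:weyl} and Corollary \ref{cor:pixel}}

\emph{Step 1: reduction to finitely many edges.} Up to zero length, the oblique part of $J_f$ is a countable disjoint union of Borel subsets of graphs $t=\phi_i(s)$. By taking short arcs and extending them, we may assume that each $\phi_i$ is a $C^1$ diffeomorphism of $\R$ with $|\phi_i'|$ bounded above and away from zero. On such a graph, $|\nu_1\nu_2|^{1/2}d\Hone=|\phi_i'|^{1/2}ds$. The function equal to $\operatorname{sign}(a_f)$ on one graph and to zero elsewhere belongs to $\mathcal W$. This proves that $\kappa(f)=0$ if and only if the oblique part has length zero.

By density of $C^1$ functions in $L^1$, we can make $|e_f-e_g|(\Omega)$ arbitrarily small with a finite sum
\[
g(s,t)=\sum_ia_i(s)\,1\{t>\phi_i(s)\},
\]
where $a_i$ is $C^1$ with compact support in $(0,1)\cap\phi_i^{-1}(0,1)$. Let $\mathcal L$ denote either the upper or the lower limit of $k\sigma_k$. Weyl's inequality $\sigma_{i+j-1}(f)\le\sigma_i(g)+\sigma_j(f-g)$, optimized over the ratio $i/j$ and combined with Lemma~\ref{lem:edge}, gives
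\[
|\mathcal L(f)^{1/2}-\mathcal L(g)^{1/2}|\le\{7|e_f-e_g|(\Omega)\}^{1/2}.
\]
Also $|\kappa(f)-\kappa(g)|\le|e_f-e_g|(\Omega)/\pi$. It therefore suffices to prove the theorem for $g$. Fix $M$ with $1/M\le|\phi_i'|\le M$ for all $i$ in the sum.

\medskip
\emph{Step 2: a frequency window.} Define the bounded operator $Kv=\sum_ia_i\cdot(v\circ\phi_i)$ on $L^2(0,1)$, and fix $c>\|K\|$. Let $D$ multiply $e^{2\pi\mathrm ikt}$ by $2\pi k$, and let $|D|^{-1}$ vanish on constants. If $v$ has mean zero and $V$ is its antiderivative of mean zero, the operator with kernel $g$ sends $v$ to $V(1)\sum_ia_i-KV$. Up to a perturbation of rank two and a unitary Fourier multiplier, this operator is therefore $T=K|D|^{-1}$.

Write $N(x;T)$ for the number of singular values of $T$ exceeding $x$. Let $\kappa_+$ and $\kappa_-$ be the upper and lower limits of $xN(x;T)$ as $x\downarrow0$. They are finite because $K$ is bounded. We must show that both equal $\kappa(g)$.

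For $L>1$, choose a smooth even $\psi$ with $0\le\psi\le1$, equal to one for $1/L\le|\eta|\le L$ and to zero unless $1/(2L)<|\eta|<2L$. Put $\chi(\eta)=\psi(\eta)/|\eta|$ and $T_h=K\chi(hD)$ for $h>0$. Then $\|T_h\|\le2cL$ and $\operatorname{rank}T_h\le L/h$. The difference $T/h-T_h$ is the sum of an operator of rank at most $1/(hL)$ and one of norm at most $c/L$. Hence
\begin{equation}\label{eq:sandwich}
hN(h(x+c/L);T)-1/L\le hN(x;T_h)\le hN(h(x-c/L);T)+1/L,
\end{equation}
where the second inequality requires $x>c/L$.

\medskip
\emph{Step 3: the limiting operator.} Form a graph whose vertices are two copies of $\R$, the rows and the columns, by linking row $s$ to each column $\phi_i(s)$. Its connected components, called classes, are countable. A sequence of link labels defines a $C^1$ diffeomorphism $\Phi$, which sends the start of a walk to its end. The points with $\Phi(z)=z$ and $\Phi'(z)\neq1$ are isolated. We discard the countably many classes containing such a point for some closed walk.

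On every remaining class there are widths $\ell_z>0$, unique up to a common factor, such that $\ell_t/\ell_s=|\phi_i'(s)|$ whenever $t=\phi_i(s)$. For a vertex $z$ and $\eta>0$, let $O(z,\eta)$ be the class of $z$ with its widths normalized by $\ell_z=1/\eta$. A \emph{field} $S$ assigns to each such weighted class $O$ a real matrix $S_O$ indexed by its vertices. We require the entries to be Borel and the operator norms to be uniformly bounded. Products, adjoints and functions of fields are taken class by class. Define
\[
\Tr S=\frac1\pi\int\!\!\int_0^\infty S_{O(z,\eta)}(z,z)\,d\eta\,dz,\qquad\|S\|_2^2=\Tr S^*S,
\]
where $z$ runs over both copies of $\R$. This is the trace of \citet{FM}, and the extra variable $\eta$ plays the same role as in the $L^1$ space of \citet{Haagerup}.

We need one property of this trace. A walk acts by $(z,\eta)\mapsto(\Phi(z),\eta/|\Phi'(z)|)$, which preserves both area and the weighted class. Enumerate the label sequences, assign to each pair of vertices the first one joining them, and change variables. This gives $\|S\|_2=\|S^*\|_2$. If $A=U|A|$ is a polar decomposition and $\|S_O\|\le1$ for all $O$, the Cauchy--Schwarz inequality then yields
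\begin{equation}\label{eq:holder}
|\Tr S^*A|\le\bigl\||A|^{1/2}\bigr\|_2\,\bigl\||A|^{1/2}U^*S\bigr\|_2
=\bigl\||A|^{1/2}\bigr\|_2\,\bigl\|S^*U|A|^{1/2}\bigr\|_2\le\Tr|A|.
\end{equation}
From now on $A$ is the field whose only nonzero entries, for a row $s$ and a column $t$, are
\[
A_O(s,t)=\sum_{i:\,\phi_i(s)=t}a_i(s)\,|\phi_i'(s)|^{-1/2}\,\chi(1/\ell_t).
\]
It is bounded, since the graph has bounded degree. Its nonzero columns occupy a set of finite area in the $(t,\eta)$ plane.

\medskip
\emph{Step 4: moments.} We claim that for each $k\ge1$,
\begin{equation}\label{eq:moments}
h\tr(T_h^*T_h)^k\to\Tr(A^*A)^k\qquad(h\downarrow0).
\end{equation}
Let $\check\chi(x)=(2\pi)^{-1}\int\chi(\eta)e^{\mathrm i\eta x}d\eta$, a real even Schwartz function. Each $\phi_i(\operatorname{supp}a_i)$ is a compact subset of $(0,1)$. By Poisson summation we may therefore replace the kernel of $T_h$ by
\[
\sum_ia_i(s)\,h^{-1}\check\chi\{(t-\phi_i(s))/h\},\qquad(s,t)\in\R^2 .
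\]
The error is $O(h)$ in Hilbert--Schmidt norm and does not affect \eqref{eq:moments}.

Expand the trace as a sum over $(i_1,j_1,\dots,i_k,j_k)$ of integrals over $t_1,s_1,\dots,t_k,s_k$. Here $s_l$ is joined to $t_l$ by the term $i_l$ and to $t_{l+1}$ by the term $j_l$, with $t_{k+1}=t_1$. Change variables to $t=t_1$ and $x_1,\dots,x_{2k-1}$ by
\[
s_l=\phi_{i_l}^{-1}(t_l-hx_{2l-1})\quad(l\le k),\qquad t_{l+1}=\phi_{j_l}(s_l)+hx_{2l}\quad(l<k).
\]
After multiplication by $h$, the integral becomes
\[
\int\!\!\int\prod_{l=1}^k\frac{a_{i_l}(s_l)a_{j_l}(s_l)}{|\phi_{i_l}'(s_l)|}\ \check\chi\Bigl(\frac{t-\phi_{j_k}(s_k)}h\Bigr)\prod_{r=1}^{2k-1}\check\chi(x_r)\,dx\,dt .
\]
For $h\le1$ the integrand is dominated by a constant times $1\{|t|\le1+|x_1|\}\prod_r|\check\chi(x_r)|$.

Put $\Phi=\phi_{j_k}\circ\phi_{i_k}^{-1}\circ\cdots\circ\phi_{j_1}\circ\phi_{i_1}^{-1}$. If $\Phi(t)\ne t$, the integrand tends to zero. For almost every other $t$ we have $\Phi'(t)=1$. Now let $s_l,t_l$ denote the closed walk obtained at $h=0$, and let $d_l=dt_l/dt$. Then
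\[
\frac{t-\phi_{j_k}(s_k(h))}{h}\to\sum_{l\le k}\frac{x_{2l-1}}{d_l}-\sum_{l<k}\frac{x_{2l}}{d_{l+1}},
\]
where $s_k(h)$ is the variable defined above. By Fourier inversion, the limiting factors $\check\chi$ integrate over $x$ to $\pi^{-1}\int_0^\infty\prod_l\chi(\eta/|d_l|)^2\,d\eta$. In $O(t,\eta)$ we have $1/\ell_{t_l}=\eta/|d_l|$. Moreover, $\Phi'(t)=1$ gives $\prod_l|\phi_{i_l}'(s_l)|=\prod_l|\phi_{i_l}'(s_l)\phi_{j_l}'(s_l)|^{1/2}$. The limit is thus exactly the contribution of this closed walk to $\Tr(A^*A)^k$, which proves \eqref{eq:moments}.

The spectra are uniformly bounded, so the method of moments gives
\[
hN(x;T_h)\to n_L(x):=\Tr1_{(x,\infty)}(|A|)
\]
for all but countably many $x>0$. For each such $x$, let $h\downarrow0$ in \eqref{eq:sandwich} along sequences attaining $\kappa_+$ on the left and $\kappa_-$ on the right. This gives
\[
\frac{\kappa_+}{x+c/L}-\frac1L\le n_L(x)\le\frac{\kappa_-}{x-c/L}+\frac1L,
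\]
again with $x>c/L$ on the right. Also $n_L\le L$, and $n_L$ vanishes beyond $2cL$. Integrate the lower bound over $(0,L)$ and the upper bound over $(2c/L,2cL)$. Since $\Tr|A|=\int_0^\infty n_L(x)\,dx$, we obtain, as $L\to\infty$,
\begin{equation}\label{eq:one}
2\kappa_+\log L-O(1)\le\Tr|A|\le2\kappa_-\log L+O(1).
\end{equation}

\medskip
\emph{Step 5: identification of the constant.} On the $i$th graph, $|\phi_i'|^{-1/2}dt=|\phi_i'|^{1/2}ds$. So every field $S$ satisfies
\begin{equation}\label{eq:pair}
\Tr S^*A=\frac1\pi\int\overline S\,de_g,\qquad
\overline S(s,t)=\int_0^\infty S_{O(t,\eta)}(s,t)\,\psi(\eta)\,\frac{d\eta}{\eta},
\end{equation}
where $\overline S(s,t)=0$ unless $s$ and $t$ lie in a common retained class. Given $W\in\mathcal W$, extend it by zero and let $S_O$ be its restriction to the class. Then $\overline S=W\int_0^\infty\psi\,d\eta/\eta$ on each class. So \eqref{eq:holder} and \eqref{eq:pair} give $\Tr|A|\ge2\kappa(g)\log L$.

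Conversely, take for $S$ the polar factor $U$ of $A$. It is Borel, being the strong limit of $A(A^*A+\delta)^{-1/2}$ as $\delta\downarrow0$. Fix a class and widths $\ell$ on it. There $\overline U=\int_0^\infty C_\theta\,d\theta/\theta$, where $C_\theta$ is the polar factor for the widths $\theta\ell$, multiplied on the right by the diagonal matrix with entries $\psi(1/(\theta\ell_t))$. Each $C_\theta$ is a contraction. Its row or column $z$ vanishes unless $1/(2ML)\le\theta\ell_z\le2ML$. Let $\Pi_\theta$ be the projection onto the vertices satisfying this condition. For every unit vector $v$ we have $\int\|\Pi_\theta v\|^2d\theta/\theta=2\log(2ML)$. Hence, for finitely supported unit vectors $v,v'$,
\[
|v\trans\overline Uv'|\le\int\|\Pi_\theta v\|\,\|\Pi_\theta v'\|\,\frac{d\theta}\theta\le2\log(2ML).
\]
As $\overline U$ is block diagonal over classes, the restriction of $\overline U/\{2\log(2ML)\}$ to $\Omega$ belongs to $\mathcal W$. With \eqref{eq:pair} and $\Tr U^*A=\Tr|A|$, we conclude that
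\[
2\kappa(g)\log L\le\Tr|A|\le2\kappa(g)\log(2ML).
\]
Compare this with \eqref{eq:one} and let $L\to\infty$. We get $\kappa_+\le\kappa(g)\le\kappa_-$, which proves Theorem~\ref{thm:weyl}.\qed

\medskip
For Corollary~\ref{cor:pixel}, let $f_p$ be the piecewise constant image with pixel values $B$. Its operator is a compression of that of $f$, so $\sigma_k(B)/p=\sigma_k(f_p)\le\sigma_k(f)=O(1/k)$. Poincar\'e's inequality on each pixel gives $\|f-f_p\|_{L^2}^2\le2\|f\|_\infty\|f-f_p\|_{L^1}=O(1/p)$. Hence $\sigma_k(f_p)\ge\sigma_{k+j}(f)-O\{(jp)^{-1/2}\}$. Taking $j=\lceil\delta k\rceil$ and then $\delta\downarrow0$ proves the first limit. The second follows by dominated convergence. For the third, the first limit holds uniformly over $\log p\le k\le p/\log p$, and the other terms contribute $O(p\log\log p)$.\qed

\subsection{Proof of Theorem \ref{thm:orth}}

Let $m\to\infty$ with $m/p\to0$. Put $\Theta=mB/p$ and $x_k=\sigma_k(\Theta)$, with $x_k=0$ for $k>p$. By Corollary~\ref{cor:pixel},
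\begin{equation}\label{eq:profile}
x_k\le Cm/k,\qquad x_{\lceil zm\rceil}\to\kappa/z\quad\text{for each }z>0 .
\end{equation}
Let $Z$ be $p\times p$ with independent $N(0,1/p)$ entries. Put $\omega(x)=x+1/x$ for $x\ge1$ and $\omega(x)=2$ for $x<1$. For $c>0$ define
\begin{align*}
V(c)&=\min_U\Bigl\{\frac c2\|U-\Theta\|_\F^2-\langle Z,U-\Theta\rangle+\sum_kP(\sigma_k(U))\Bigr\},\\
\varphi(w)&=\min_{b\ge0}\{cb^2/2-bw+P(b)\},\qquad v_c(x)=cx^2/2+\varphi(\omega(cx)).
\end{align*}

\begin{lemma}\label{lem:spike}
If $w_0:=\inf_{b>0}\{cb/2+P(b)/b\}>2$, then $V(c)=\sum_kv_c(x_k)+o_P(m)$.
\end{lemma}

\begin{proof}
We may take $\Theta$ diagonal. By von Neumann's trace inequality, a minimizer $U$ shares singular vectors with $c\Theta+Z$, its singular values solve the scalar problems, and
\begin{equation}\label{eq:vn}
V(c)=\frac c2\|\Theta\|_\F^2+\langle Z,\Theta\rangle+\sum_k\varphi(\sigma_k(c\Theta+Z)).
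\end{equation}
A scalar minimizer $b$ vanishes for $w<w_0$. In general $d=w/c-b$ is nonnegative. It is also bounded, since comparison with $w/c$ and concavity give $cd^2/2\le P(d)\le P(1)\max(1,d)$. Now $\|Z\|\to2$ in probability. So with probability tending to one, $\operatorname{rank}U=O(m)$ and $\|U-\Theta\|=O(1)$. By \eqref{eq:profile} and Weyl's inequality, $\|U-\Theta\|_\F^2=O(m)$.

Fix a large $L$ and let $r=\lceil Lm\rceil$. Let $\Theta'$ retain the first $r$ diagonal entries of $\Theta$, and let $Z'$ be $Z$ with its leading $r\times r$ block set to zero. Since $\|Z-Z'\|=o_P(1)$, the preceding bounds hold for $(\Theta',Z')$ with constants independent of $L$. Moreover,
\[
\|\Theta-\Theta'\|_\F^2=O(m/L),\qquad\|Z-Z'\|_\F^2=o_P(m),\qquad\langle Z,\Theta-\Theta'\rangle=o_P(1).
\]
Evaluating each objective at the minimizer of the other shows that the replacement changes $V(c)$ by $O(m/\sqrt L)+o_P(m)$. Also $\sum_{k>r}v_c(x_k)=O(m/L)$ and $\langle Z',\Theta'\rangle=0$. By \eqref{eq:vn}, it remains to locate the singular values of $Y=c\Theta'+Z'$.

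Order the coordinates of the symmetric matrix $\bigl(\begin{smallmatrix}0&Y\\Y\trans&0\end{smallmatrix}\bigr)$ so that the first $r$ rows and $r$ columns of $Y$ come first. Write the result as $\bigl(\begin{smallmatrix}H_0&E\\E\trans&H_1\end{smallmatrix}\bigr)$. The eigenvalues of $H_0$ are $\pm cx_k$ for $k\le r$, and $E$ is Gaussian and independent of $H_1$. Fix $w_1\in(2,w_0)$. With probability tending to one, $\|H_1\|<(2+w_1)/2$. By the Schur complement, for $w\ge w_1$ the number of singular values of $Y$ above $w$ equals the number of eigenvalues of $H_0+E(w-H_1)^{-1}E\trans$ above $w$.

For fixed $j$, the matrix $EH_1^jE\trans$ is within $o_P(1)$, in operator norm, of the identity times the $j$th moment of the semicircle law. Indeed, its conditional mean given $H_1$ converges by the Marchenko--Pastur law. The Hanson--Wright inequality bounds the probability of a fixed deviation of any one quadratic form by $2e^{-c'p}$. A net of $9^{2r}=e^{o(p)}$ unit vectors then suffices. Summing the Neumann series gives, for some $\delta=o_P(1)$ and all $w\ge w_1$,
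\[
\bigl\|E(w-H_1)^{-1}E\trans-\gamma(w)I\bigr\|\le\delta/w,\qquad\gamma(w)=\{w-(w^2-4)^{1/2}\}/2 .
\]
The function $w-\gamma(w)$ is the inverse of $\omega$ on $[1,\infty)$, and its derivative is at least one. Writing $\bar w_k=\max\{\omega(cx_k),w_1\}$, we obtain
\[
|\max\{\sigma_k(Y),w_1\}-\bar w_k|\le2\delta/\bar w_k\quad(k\le r),\qquad\sigma_{r+1}(Y)\le w_1 .
\]
The function $\varphi$ vanishes below $w_0$ and has slope at most $w/c$ in absolute value. Hence $\sum_k\varphi(\sigma_k(Y))=\sum_{k\le r}\varphi(\omega(cx_k))+O(\delta r)$. Letting $L\to\infty$ completes the proof.
\end{proof}

To prove Theorem~\ref{thm:orth}, take $m=\sqrt p/\sigma$. Then $\widehat U=\widehat B/(\sigma\sqrt p)$ attains $V(1)$, and $(\sqrt p/\sigma)\MSE(\widehat B)=\|\widehat U-\Theta\|_\F^2/m$. The function $V$ is concave, with supergradient $\|\widehat U-\Theta\|_\F^2/2$ at $c=1$. Lemma~\ref{lem:spike} applies to all $c$ near one.

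The function $v_c(x)$ is locally Lipschitz in $c$. By the envelope theorem its one-sided derivatives are $\{b^2+x^2-2bx\,\omega'(cx)\}/2$, where $b$ is a scalar minimizer at $w=\omega(cx)$. These are $O\{\min(x^2,1)\}$ uniformly for $c$ near one, because $b=0$ for small $x$ and $b=x+O(1)$ for large $x$. By \eqref{eq:profile} and dominated convergence,
\[
\frac{V(c)-V(1)}m\to\kappa\int_0^\infty\{v_c(x)-v_1(x)\}\frac{dx}{x^2}
\]
in probability. At $c=1$ the minimizer $b=b_P(\omega(x))$ is unique for almost every $x$, so the limit is differentiable there. The supergradient lies between the difference quotients on the two sides. Therefore
\[
\frac{\|\widehat U-\Theta\|_\F^2}{m}\to\kappa\int_0^\infty\{b^2+x^2-2b(x-1/x)_+\}\frac{dx}{x^2}.
\]
The expression in braces is $x^2$ for $x<1$, and $2-x^{-2}+\{b-(x-1/x)\}^2$ for $x\ge1$. The integral equals $I(P)$.\qed

\subsection{Proof of Theorem \ref{thm:lasso}}

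Use the notation of the previous subsection with $m=n/p$. Put $\Delta=m(A-B)/p$, $\rho_p^2=\sigma^2n/p^3$ and $\mathcal X\Delta=(\langle X_i,\Delta\rangle)_i$. Then $(n/p)\MSE(A)=\|\Delta\|_\F^2/m$. After division by $p^3$ and subtraction of a constant, the criterion becomes
\[
F(\Delta)=\frac{\|\rho_p\sqrt m\,\epsilon-\mathcal X\Delta\|^2}{2nm}+G(\Delta),\qquad
G(\Delta)=\frac\lambda m\Bigl(\|\Theta+\Delta\|_*-\sum_{k\le m}x_k\Bigr).
\]
Note that $G(\Delta)\ge-\lambda\|\Delta\|_\F/\sqrt m$. With independent standard normal $\xi\in\R^n$ and $\xi_0\in\R$, put
\[
\widetilde F(\Delta)=\frac12\Bigl[\frac{\|\xi\|}{\sqrt n}\Bigl(\frac{\|\Delta\|_\F^2}m+\rho_p^2\Bigr)^{1/2}-\frac{\langle Z,\Delta\rangle}m+\frac{\rho_p\xi_0}{\sqrt n}\Bigr]_+^2+G(\Delta).
\]
Apply the Gaussian min-max theorem \citep[Theorem 3]{TOH} to the matrix $(\mathcal X,\epsilon)$, writing half the squared norm as a maximum over a dual vector. For compact $S$ and real $z$ it gives
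\[
\Pr(\min_SF<z)\le2\Pr(\min_S\widetilde F\le z).
\]
If $S$ is also convex, it gives $\Pr(\min_SF>z)\le2\Pr(\min_S\widetilde F\ge z)$.

We analyse $\widetilde F$ through the convex function
\begin{align*}
Q_p(q)&=\min_{\|\Delta\|_\F\le q\sqrt m}\Bigl\{\frac12\Bigl[(q^2+\rho^2)^{1/2}-\frac{\langle Z,\Delta\rangle}m\Bigr]_+^2+G(\Delta)\Bigr\}\\
&=\max_{\beta\ge0}\{\beta(q^2+\rho^2)^{1/2}-\beta^2/2+R_p(\beta,q)\},
\end{align*}
where $R_p(\beta,q)$ is the minimum of $G(\Delta)-\beta\langle Z,\Delta\rangle/m$ over the same ball. The second line is the minimax theorem. All limits below are in probability.

We twice use the following fact, which comes from extrapolating chords. Suppose concave functions on $[0,\infty)$ converge to a finite function on $(0,l)$. Suppose also that they tend to $-\infty$ beyond $l$ or, if $l=\infty$, that their limit tends to $-\infty$ at infinity. Then their suprema converge to the supremum of the limit.

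Assume $\kappa>0$ and fix $q>0$. First let $0<\beta<\lambda/2$, and put $\alpha=\lambda/\beta=u+1/u$ and $P(b)=\alpha b$. Then $v_c(x)=cx^2/2-\{\omega(cx)-\alpha\}_+^2/(2c)$. Lemma~\ref{lem:spike}, \eqref{eq:profile} and direct integration give
\[
\frac1m\Bigl\{V(c)-\alpha\sum_{k\le m}x_k\Bigr\}\to
\kappa\int_0^\infty\{v_c(x)-\alpha x1_{x>\kappa}\}\frac{dx}{x^2}
=\kappa\Bigl\{\alpha\log(c\kappa u)-\frac{3u}2-\frac{u^3}6\Bigr\}.
\]
Dominated convergence applies because $v_c(x)-\alpha x$ is bounded and $v_c(x)=O(x^2)$. By Lagrange duality, $R_p(\beta,q)/\beta$ is the supremum over $c$ of the left side minus $cq^2/2$. The limiting supremum is attained at $c=2\alpha\kappa/q^2$, so
\[
R_p(\beta,q)\to R(\beta)-2\lambda\kappa\log q,\qquad
R(\beta)=\lambda\kappa\bigl[\log\{2\kappa^2(1+u^2)\}-1\bigr]-\beta\kappa\Bigl(\frac{3u}2+\frac{u^3}6\Bigr).
\]
The function $R$ extends continuously to $[0,\lambda/2]$, and differentiation gives $R'(\beta)=-\kappa(u-u^3/3)$.

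Next let $\beta>\lambda/2$. By the Marchenko--Pastur law, there is $\delta>0$ such that, with probability tending to one, $j=\lceil\delta p\rceil$ singular values of $Z$ exceed $\lambda/\beta+\delta$. Let $\Delta_1$ have the corresponding singular vectors, with all $j$ singular values equal to $(q/2)\sqrt{m/j}$. Let $\Theta'$ be the truncation of $\Theta$ to rank $\lceil Lm\rceil$, with $L$ fixed so that $\|\Theta-\Theta'\|_\F\le q\sqrt m/2$. The choice $\Delta=\Theta'-\Theta+\Delta_1$ shows that $R_p(\beta,q)\le O_P(1)-\beta\delta(q/2)\sqrt{j/m}\to-\infty$. Consequently
\[
Q_p(q)\to Q(q)=\max_{0\le\beta\le\lambda/2}\{\beta(q^2+\rho^2)^{1/2}-\beta^2/2+R(\beta)\}-2\lambda\kappa\log q .
\]

The function $Q$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Let $q_*$ be its minimizer and $\tau=(q_*^2+\rho^2)^{1/2}$. The expression being maximized has the strictly decreasing derivative $\tau-\beta-\kappa(u-u^3/3)$ in $\beta$, which is positive at zero. So the maximizer $\beta=\lambda/\alpha$ is unique and positive. The equation $Q'(q_*)=0$ reads $q_*^2=2\alpha\kappa\tau$, which gives $\tau=\tau(\alpha)$. Optimality in $\beta$ then says that either $\alpha>2$ and $\lambda=\Lambda(\alpha)$, or $\alpha=2$ and $\lambda\le\Lambda(2)$. Thus $q_*^2$ is the limit stated in the theorem.

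Finally, fix $0<\delta<\min(q_*,1)$. Let $S$ be the ball $\|\Delta\|_\F\le(q_*+1)\sqrt m$, and let $S'$ be the part of $S$ where $|\,\|\Delta\|_\F/\sqrt m-q_*|\ge\delta$. On $S$, replacing $\|\xi\|/\sqrt n$, $\rho_p$ and $\xi_0/\sqrt n$ by their limits changes the bracket in $\widetilde F$ by $o_P(1)$ uniformly. As $G$ is bounded below on $S$, bounded values of $\widetilde F$ change by $o_P(1)$. With the convexity of $Q_p$, this gives
\[
\min_S\widetilde F\le Q(q_*)+o_P(1),\qquad
\min_{S'}\widetilde F\ge\min\{Q(q_*-\delta),Q(q_*+\delta)\}-o_P(1).
\]
By the comparison inequalities, $\min_{S'}F>\min_SF$ with probability tending to one. Since $F$ is convex and $S'$ contains the boundary of $S$, all global minimizers then lie in $S\setminus S'$. This proves the theorem for $\kappa>0$.

If $\kappa=0$, the same calculation gives $R_p(\beta,q)\to0$ for $0<\beta<\lambda/2$, and $Q$ is strictly increasing. Take $S$ to be the ball of radius $\delta\sqrt m$ and $S'$ its boundary, and compare $Q(\delta/2)$ with $Q(\delta)$. The last argument then places all minimizers in $S$.\qed

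\subsection{Proof of Theorem \ref{thm:lower}}

Assume $\kappa>0$. By equivariance, the law of the loss is unchanged if the left singular vectors $u_k$ of $B$ are replaced by the columns of a Haar orthogonal matrix. We bound the loss of an arbitrary estimate under this prior. Let $r=\lceil8n/p\rceil$ and $\varrho=p\kappa/\sqrt r$. We may assume $\sigma\le\varrho$, since an estimate can always add noise. Reveal $u_1,\dots,u_r$ and subtract their contribution from the responses. What remains is $y=\mathcal XC+\sigma\epsilon$, where $C=\sum_{k>r}\sigma_k(B)u_kv_k\trans$. For large $p$, Corollary~\ref{cor:pixel} gives $\|C\|_\F\le2\varrho$ and $\sigma_{2r}(B)\ge\varrho/(3\sqrt r)$.

Let $C,C'$ be independent draws from the prior given $u_1,\dots,u_r$, and put $\zeta=\|C-C'\|_\F/\varrho$. If $\zeta\le d$, then $\sum_{r<k\le2r}\|u_k-u_k'\|^2\le9d^2r$. So at least half of these $r$ distances are at most $5d$. Given its predecessors, $u_k$ is uniform on a sphere of dimension at least $p-2r$. It lies in a given ball of radius $5d$ with probability at most $(10d)^{p-2r}$. Since $(p-2r)r/2\ge2n$ for large $p$, a union bound gives
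\begin{equation}\label{eq:small}
\Pr(\zeta\le d)\le2^r(10d)^{2n}\le(20d)^{2n}\qquad(d\le1/20).
\end{equation}

Let $g_C(y)$ be the density of $y$ given $C$ and $\mathcal X$, and let $\bar g(y)$ be its prior mean. Averaged over $\mathcal X$, the coordinates of $y$ are independent centred normal with variance at most $5\varrho^2$. A ball of radius $3\varrho\sqrt n$ in $\R^n$ has volume at most $(3\sqrt{2\pi e}\,\varrho)^n$, and $3\sqrt{2\pi e}<13$. Hence $\bar g(y)\ge(13\varrho)^{-n}$ with probability tending to one. A Gaussian integral also gives
\[
\mathrm E_{\mathcal X}\int g_C(y)g_{C'}(y)\,dy=\{2\pi(\|C-C'\|_\F^2+2\sigma^2)\}^{-n/2}\le(\varrho\zeta)^{-n}.
\]

Let $C''$ be an independent draw from the posterior. Given $\mathcal X$, the triple $(C,C'',y)$ has density $g_Cg_{C''}/\bar g$ with respect to two copies of the prior and Lebesgue measure. By \eqref{eq:small} and integration by parts,
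\[
\Pr(\|C-C''\|_\F\le\delta\varrho)\le o(1)+13^n\,\mathrm E(\zeta^{-n}1_{\zeta\le\delta})\le o(1)+2(5200\,\delta)^n,
\]
which tends to zero for $\delta=10^{-4}$. Given the data and any randomization, $C$ and $C''$ are independent with the same law. So for any estimate $\widehat C$, Jensen's inequality gives
\[
\Pr(\|\widehat C-C\|_\F\le\delta\varrho/2)^2\le\Pr(\|C-C''\|_\F\le\delta\varrho)\to0 .
\]
With probability tending to one, therefore, $\MSE(\widehat B)\ge\delta^2\kappa^2/(4r)\ge(\delta^2/36)\,\kappa^2p/n$.\qed

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2000)]{AFP}
Ambrosio, L., Fusco, N. and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BN}
Benaych-Georges, F. and Nadakuditi, R.~R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111:120--135.

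\bibitem[Birman and Solomyak(1977)]{BS}
Birman, M.~Sh. and Solomyak, M.~Z. (1977). Estimates of singular numbers of integral operators. \emph{Russian Math. Surveys}, 32(1):15--89.

\bibitem[Cand\`es and Plan(2011)]{CP}
Cand\`es, E.~J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57:2342--2359.

\bibitem[Cand\`es et~al.(2006)]{CRT}
Cand\`es, E.~J., Romberg, J.~K. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59:1207--1223.

\bibitem[Cohen et~al.(1999)]{CDPX}
Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.}, 121:587--628.

\bibitem[Feldman and Moore(1977)]{FM}
Feldman, J. and Moore, C.~C. (1977). Ergodic equivalence relations, cohomology, and von Neumann algebras, I and II. \emph{Trans. Amer. Math. Soc.}, 234:289--359.

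\bibitem[Gavish and Donoho(2014)]{GD14}
Gavish, M. and Donoho, D.~L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Trans. Inform. Theory}, 60:5040--5053.

\bibitem[Gavish and Donoho(2017)]{GD17}
Gavish, M. and Donoho, D.~L. (2017). Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory}, 63:2137--2152.

\bibitem[Haagerup(1979)]{Haagerup}
Haagerup, U. (1979). $L^p$-spaces associated with an arbitrary von Neumann algebra. \emph{Colloq. Internat. CNRS}, 274:175--184.

\bibitem[Huang(2018)]{Huang}
Huang, J. (2018). Mesoscopic perturbations of large random matrices. \emph{Random Matrices Theory Appl.}, 7:1850004.

\bibitem[John(1941)]{John}
John, F. (1941). The Dirichlet problem for a hyperbolic equation. \emph{Amer. J. Math.}, 63:141--154.

\bibitem[Laptev(1981)]{Laptev}
Laptev, A.~A. (1981). Spectral asymptotics of a class of Fourier integral operators. \emph{Trudy Moskov. Mat. Obshch.}, 43:92--115.

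\bibitem[Needell and Ward(2013)]{NeW}
Needell, D. and Ward, R. (2013). Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.}, 6:1035--1058.

\bibitem[Negahban and Wainwright(2011)]{NW}
Negahban, S. and Wainwright, M.~J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.}, 39:1069--1097.

\bibitem[Newman and Solomyak(1994)]{NS}
Newman, J. and Solomyak, M. (1994). Two-sided estimates on singular values for a class of integral operators on the semi-axis. \emph{Integral Equations Operator Theory}, 20:335--349.

\bibitem[Rohde and Tsybakov(2011)]{RT}
Rohde, A. and Tsybakov, A.~B. (2011). Estimation of high-dimensional low-rank matrices. \emph{Ann. Statist.}, 39:887--930.

\bibitem[Thrampoulidis et~al.(2015)]{TOH}
Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. Mach. Learn. Res.}, 40:1683--1709.

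\bibitem[Udell and Townsend(2019)]{UT}
Udell, M. and Townsend, A. (2019). Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.}, 1:144--160.

\bibitem[Xu et~al.(2025)]{XMZK}
Xu, Y., Maillard, A., Zdeborov\'a, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

\bibitem[Zhou and Li(2014)]{ZhouLi}
Zhou, H. and Li, L. (2014). Regularized matrix regression. \emph{J. R. Stat. Soc. B}, 76:463--483. arXiv:1204.3331.

\end{thebibliography}

\end{document}
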